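# On the Asymptotic Convergence of the Proteus ODEs: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This correspondence revisits Champagne's convergence theorem for the mean ODE of the subspace tracker Proteus-1, which assumes orthonormal eigenvector estimates, distinct signal eigenvalues, and equal noise eigenvalues. The published domain of attraction is shown to be incorrect. Under the same assumptions, it is proved that 1) the desired EVD components are asymptotically stable, and 2) a solution defined for all time converges to them if and only if its noise eigenvalue estimate starts below all its signal eigenvalue estimates. Both facts follow from one elementary inequality, $\dot V\le -V$. A volume argument shows that almost every solution is defined for all time. The companion theorem for the Proteus-2 ODE is also corrected.**

*Index Terms*—**Domain of attraction, EVD tracking, Lyapunov function, ODE method, subspace tracking.**

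## I. Introduction

The Proteus algorithms of Champagne and Liu [2] use plane rotations to track the dominant part of the eigenvalue decomposition (EVD) of a covariance matrix. Champagne [1] analyzed them through their mean ordinary differential equation (ODE), following work by DeGroat *et al.* [3] on a related tracker with fixed eigenvalue levels. His main theorem [1, Th. 5] concerns Proteus-1 with equal noise eigenvalues. It asserts that the desired parameter set is asymptotically stable, and that it attracts exactly those initial points whose subspace is orthogonal to none of the true signal eigenvectors. The proof combines a matrix approximation theorem, a long derivative calculation that is not printed, a classification of the zeros of that derivative, an invariance lemma, and a theorem of La Salle and Lefschetz. We know of no later proof.

The second assertion is false, already for $2\times2$ matrices, so the theorem cannot be proved as printed. In this correspondence, we prove the first assertion unchanged and determine the true domain of attraction under the same hypotheses. The idea is to add to the squared estimation error a linear term, the estimated signal power that lies in the true noise subspace. The resulting function satisfies $\dot V\le -V$, which gives stability and convergence without an invariance principle or a study of stationary points. A separate lemma deals with the singularities of the ODE, which are not discussed in [1]. We also correct the companion result for Proteus-2 [1, Th. 6], by standard methods.

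Like those two theorems, our results concern the ODE. We do not re-examine the passage to the stochastic recursion or the round-off analysis of [1].

## II. Problem Formulation

### A. Signal Model and Parameter Space

Let $1\le r<N$. The true covariance matrix $R\in\mathbb C^{N\times N}$ is Hermitian, with orthonormal eigenvectors $u_i^o$ and eigenvalues

$$\lambda_1^o>\cdots>\lambda_r^o>\lambda_{r+1}^o\ge\cdots\ge\lambda_N^o>0 .$$

A parameter point $\phi=\{U,\lambda_1,\dots,\lambda_{r+1}\}$ consists of eigenvector estimates $U=[u_1,\dots,u_r]\in\mathbb C^{N\times r}$, real signal eigenvalue estimates $\lambda_1,\dots,\lambda_r$, and a real noise eigenvalue estimate $\lambda_{r+1}$. We work on the manifold $\mathcal M=\{\phi:U^HU=I_r\}$, and "almost every" refers to its Riemannian volume. The projectors

$$P_i=u_iu_i^H\quad(i\le r),\qquad P=P_{r+1}=I-UU^H$$

are mutually orthogonal and sum to $I$.

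The desired set $\mathcal D^o\subset\mathcal M$ is the compact set on which $(\lambda_1,\dots,\lambda_r)$ is a permutation of $(\lambda_1^o,\dots,\lambda_r^o)$, $Ru_i=\lambda_iu_i$ for $i\le r$, and $\lambda_{r+1}$ is the mean of $\lambda_{r+1}^o,\dots,\lambda_N^o$.

### B. The ODE of the Proteus Algorithms

Written column by column on $\mathcal M$, the system [1, (17)–(19)] reads

$$\dot u_j=\sum_{i=1}^{r+1}l_{ij}P_iRu_j,\qquad j\le r, \tag{1}$$

$$\dot\lambda_j=\frac{\operatorname{tr}(P_jR)}{\operatorname{tr}P_j}-\lambda_j,\qquad j\le r+1. \tag{2}$$

The dot denotes $d/d\tau$. The matrix $[l_{ij}]$ is skew-symmetric, and for $i<j$,

$$l_{ij}=\begin{cases}1/(\lambda_j-\lambda_i)&\text{for Proteus-1,}\\ -1/\lambda_i&\text{for Proteus-2.}\end{cases}$$

The system is considered where the $\lambda_i$ are distinct for Proteus-1, and where they are positive for Proteus-2. The vector field is tangent to $\mathcal M$ because $U^H\dot U$ is skew-Hermitian, and it vanishes on $\mathcal D^o$.

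Let $[0,T(\phi))$ be the maximal forward interval of existence of the solution starting at $\phi$. The quotient in (2) lies in $[\lambda_N^o,\lambda_1^o]$. Hence, for $M\ge\lambda_1^o$, solutions cannot leave the compact set

$$\mathcal K_M=\{\phi\in\mathcal M:\ |\lambda_i|\le M\text{ for all }i\},$$

and they satisfy $|\dot\lambda_i|\le2M$ there. Also, $\lambda_i(\tau)\ge\min\{\lambda_i(0),\lambda_N^o\}$. Thus $T=\infty$ for Proteus-2. For Proteus-1, $T<\infty$ only if some difference $\lambda_i-\lambda_j$ with $i\ne j$ tends to zero as $\tau\to T$. We call this a *collision*.

The *domain of attraction* of a set consists of the points with $T=\infty$ whose solutions have distance to the set tending to zero. A compact set is *stable* if solutions starting sufficiently near it stay in any prescribed neighborhood of it. It is *asymptotically stable* if, in addition, it attracts a neighborhood. The domain claimed in [1, Th. 5] for $\mathcal D^o$ is

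$$\mathcal D_{A_1}=\{\phi\in\mathcal M:\ U^Hu_k^o\ne0\text{ for }1\le k\le r\}.$$

## III. Asymptotic Convergence Analysis

### A. Matrix Form of the ODE

Consider Proteus-1, and assume as in [1, Th. 5] that

$$\lambda_{r+1}^o=\cdots=\lambda_N^o=\sigma. \tag{3}$$

Then $A=R-\sigma I$ is positive semidefinite of rank $r$. Put

$$\mu_j=\lambda_j-\lambda_{r+1},\qquad X=\sum_{j=1}^r\mu_jP_j,\qquad \delta=\lambda_{r+1}-\sigma,\qquad a=\frac{\operatorname{tr}(PA)}{N-r}\ge0 .$$

Note that $\phi\in\mathcal D^o$ if and only if $X=A$ and $\delta=0$.

*Lemma 1:* Under (3), every solution of the Proteus-1 ODE satisfies

$$\dot X=A-X-F,\qquad \dot\delta=a-\delta,\qquad\text{where } F=PAP+a(I-P). \tag{4}$$

*Proof:* Equation (2) gives $\dot\delta=a-\delta$. For $j\le r$, (1) and (2) give

$$\dot P_j=\sum_{i\ne j}l_{ij}(P_iAP_j+P_jAP_i),\qquad \dot\mu_jP_j=P_jAP_j-(a+\mu_j)P_j .$$

Since $\mu_{r+1}=0$, the coefficient of $P_iAP_j$ in $\sum_k\mu_k\dot P_k$ is $\mu_jl_{ij}+\mu_il_{ji}=1$ for all distinct $i,j\le r+1$. So every block of $A=\sum_{i,j}P_iAP_j$ except $PAP$ occurs once in $\dot X$. The remaining terms sum to $-a(I-P)-X$. □

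The matrix $X+\lambda_{r+1}I$ is the covariance estimate used in [1]. Without the term $a(I-P)$, the equation for $X$ would be the gradient flow on fixed-rank matrices studied by Hou, Li, and Zhang [4], who also exploit semidefiniteness in a differential inequality. That extra term is what drives our proof.

### B. The Singular Set of the ODE

The next lemma is needed only for part c) of the main theorem.

Complete $U$ to a unitary matrix $Q=[u_1,\dots,u_N]$. Write

$$b_{ij}=u_i^HRu_j,\qquad J=\{(i,j):\ 1\le i\le r,\ i<j\le N\}.$$

Then (1) consists of the first $r$ columns of

$$\dot Q=Q\Theta,\qquad \theta_{ij}=l_{i,\min(j,r+1)}\,b_{ij}\quad\text{for }(i,j)\in J, \tag{5}$$

where $\Theta$ is skew-Hermitian and its other entries on or above the diagonal are zero. Passing from $U$ to $Q$ does not change $T$.

*Lemma 2:* For Proteus-1, $T(\phi)=\infty$ for almost every $\phi\in\mathcal M$.

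*Proof:* We use the system (2), (5), with Haar measure $dQ$, which projects to the uniform measure on $U$. Set $\nu_i=\lambda_{\min(i,r+1)}$ and

$$\rho=\prod_{J}(\nu_i-\nu_j)^2,\qquad s=\sum_J\frac{b_{ii}-b_{jj}}{\nu_i-\nu_j}.$$

For fixed $z\in\mathbb C$, the plane rotation $\dot u_j=zu_i$, $\dot u_i=-\bar zu_j$ preserves $dQ$ and changes $b_{ij}$ at the rate $(b_{ii}-b_{jj})z$. So the real and imaginary parts of $\theta_{ij}=b_{ij}/(\nu_j-\nu_i)$ each contribute $(b_{ii}-b_{jj})/(\nu_j-\nu_i)$ to the divergence. Including (2), the divergence relative to $dQ\,d\lambda$ is $-2s-(r+1)$.

On the other hand, $\dot\nu_i=b_{ii}-\nu_i$ for $i\le r$, and $\sum_{j>r}\dot\nu_j=\sum_{j>r}(b_{jj}-\nu_j)$. Hence $\dot\rho/\rho=2s-2|J|$. The terms in $s$ cancel, and Liouville's formula shows that the flow, where defined, multiplies the measure $m=\rho\,dQ\,d\lambda$ by $e^{-n\tau}$, with $n=r+1+2|J|$.

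Fix $M\ge\lambda_1^o$ and $t_0>0$. A solution starting in $\mathcal K_M$ with $t<T\le t+\epsilon$ has two eigenvalue estimates within $4M\epsilon$ of each other at time $t$. Such states form a set of $m$-measure $O(\epsilon^3)$, since it has volume $O(\epsilon)$ and $\rho=O(\epsilon^2)$ on it. The corresponding initial points therefore have measure $O(\epsilon^3)$, uniformly in $t\le t_0$.

Covering $(0,t_0]$ by $O(1/\epsilon)$ intervals gives $m(\mathcal K_M\cap\{T\le t_0\})=O(\epsilon^2)$, so this measure is zero. As $M$ and $t_0$ are arbitrary and $\rho>0$ almost everywhere, the lemma follows. □

Excluding collisions by a volume estimate is an idea from celestial mechanics; see Saari [5]. The cancellation of $s$ was suggested by the minimality of manifolds of matrices with prescribed eigenvalue multiplicities, proved in the real symmetric case by Kozhasov [6].

### C. Stability Analysis by Lyapunov's Method

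Define

$$\mathcal M_+=\{\phi\in\mathcal M:\ \text{the }\lambda_i\text{ are distinct and }\lambda_i>\lambda_{r+1}\text{ for all }i\le r\}.$$

No ordering is imposed among $\lambda_1,\dots,\lambda_r$.

*Theorem 3:* For the Proteus-1 ODE on $\mathcal M$, under the model of Section II and (3), the following hold.

a) $\mathcal D^o$ is an asymptotically stable equilibrium set.

b) Its domain of attraction is exactly $\{\phi\in\mathcal M_+:T(\phi)=\infty\}$.

c) This domain contains almost every point of $\mathcal M_+$ and is contained in $\mathcal D_{A_1}$.

*Proof:* Let $P^o$ be the orthogonal projector onto $\ker A$, and put

$$V=\|X-A\|_F^2+\delta^2+\kappa\operatorname{tr}(P^oX),\qquad \kappa=(N^2+1)\lambda_1^o. \tag{6}$$

Both terms of $F$ are positive semidefinite. Moreover, $\operatorname{tr}P=\operatorname{tr}P^o$ and $A\preceq\lambda_1^o(I-P^o)$. Therefore $\|F\|_F\le\operatorname{tr}F=Na$, and

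$$\operatorname{tr}(P^oF)\ \ge\ a\operatorname{tr}[P^o(I-P)]\ =\ a\operatorname{tr}[(I-P^o)P]\ \ge\ \frac{a\operatorname{tr}(AP)}{\lambda_1^o}\ \ge\ \frac{a^2}{\lambda_1^o}.$$

An equation $\dot z=-z+f$ implies $\frac{d}{d\tau}\|z\|^2\le-\|z\|^2+\|f\|^2$. Apply this to $X-A$ and to $\delta$ in (4), and use $P^oA=0$ for the last term of (6). We obtain

$$\dot V\ \le\ -V+\|F\|_F^2+a^2-\kappa\operatorname{tr}(P^oF)\ \le\ -V. \tag{7}$$

On the closure of $\mathcal M_+$ we have $X\succeq0$, so all three terms of $V$ are nonnegative. There, $V$ is continuous, has compact sublevel sets, and vanishes exactly on $\mathcal D^o$. These sublevel sets thus shrink to $\mathcal D^o$. For small positive levels, they are compact neighborhoods of $\mathcal D^o$ inside the open set $\mathcal M_+$.

The $\lambda_i$ remain distinct along a solution, so their order never changes. A solution starting in $\mathcal M_+$ therefore stays there, and (7) gives

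$$0\le V(\tau)\le e^{-\tau}V(0),\qquad 0\le\tau<T. \tag{8}$$

If $T=\infty$, it converges to $\mathcal D^o$. If it starts in a small sublevel set, it stays in that compact set, so $T=\infty$. This proves a). A solution starting outside $\mathcal M_+$ never enters this neighborhood of $\mathcal D^o$, which completes b).

The first claim in c) now follows from Lemma 2. For the second, fix $k\le r$ and let $v_j=u_k^{oH}u_j$. By (1),

$$\dot v_j=l_{r+1,j}\lambda_k^ov_j+\sum_{i\le r}(l_{ij}-l_{r+1,j})b_{ij}v_i .$$

This system is linear and homogeneous in $v$. Hence $v(0)=0$ forces $v\equiv0$, whereas $\|v\|=1$ on $\mathcal D^o$. □

Inequality (8) also gives an exponential rate for $X-A$ and $\delta$ throughout the domain of attraction. The next two examples show that neither the condition $\lambda_i>\lambda_{r+1}$ nor the exceptional null set can be removed.

*Example 1:* Take $N=2$, $r=1$, and $R=\operatorname{diag}(2,1)$. Start from $u_1=(1,1)^T/\sqrt2$, $\lambda_1=1$, $\lambda_2=2$, which is a point of $\mathcal D_{A_1}$. Here $F=aI$. By (4), the matrix $S=X+\lambda_2I$, whose eigenvalues are $\lambda_1$ and $\lambda_2$, obeys $\dot S=R-S$. Its off-diagonal entry is $-e^{-\tau}/2$, so no collision occurs. Since $S\to R$ and $\lambda_1<\lambda_2$ throughout, $\lambda_1\to1$ and $P_1\to\operatorname{diag}(0,1)$. The solution finds the *minor* eigenvector, contrary to [1, Th. 5].

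This failure occurs for every $N$ and $r$. By Lemma 2 and Theorem 3, almost every point with $\lambda_1<\lambda_{r+1}$ lies in $\mathcal D_{A_1}$, has no collision, and is not attracted. No rule for continuing solutions through collisions can therefore restore the published statement. The gap in [1] is that strict decrease of a Lyapunov function on $\mathcal D_{A_1}\setminus\mathcal D^o$ does not keep solutions away from the boundary of $\mathcal D_{A_1}$. The discrete algorithm can jump across $\lambda_i=\lambda_{r+1}$, so the example does not contradict the experiments reported there.

*Example 2:* Take $N=3$, $r=2$, $u_1=(u_1^o+u_2^o)/\sqrt2$, and $u_2=u_3^o$. For either algorithm, (1) gives $\dot u_2=0$ wherever $u_2=u_3^o$, so $u_2$ never moves. This point of $\mathcal D_{A_1}$ is not attracted to $\mathcal D^o$, whatever the initial eigenvalue estimates.

Example 2 also refutes the domain claimed for Proteus-2 in [1, Th. 6], namely the part of $\mathcal D_{A_1}$ where all $\lambda_i>0$. The stability claim of that theorem needs a change as well. Let $\mathcal D^\downarrow$ be the part of $\mathcal D^o$ where $\lambda_i=\lambda_i^o$ for all $i\le r$.

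We use the center-stable manifold theorem [7, Th. III.7] in the following form. Suppose the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

*Theorem 4:* Consider the Proteus-2 ODE on $\{\phi\in\mathcal M:\text{all }\lambda_i>0\}$, under the model of Section II and without assuming (3). Then $\mathcal D^\downarrow$ is asymptotically stable and attracts almost every initial point. If $r\ge2$, the larger set $\mathcal D^o$ is not stable.

*Proof:* Put $w_i=\max(r+1-i,0)$, $W=\sum_iw_ib_{ii}$, and $\beta^2=\sum_J|b_{ij}|^2$. Below, $C$ denotes positive constants that may depend on the solution. The $\lambda_i$ are bounded above and away from zero, so (5) gives

$$\dot W=2\sum_J\frac{w_i-w_j}{\lambda_i}|b_{ij}|^2\ge\frac{\beta^2}{C},\qquad \|\dot Q\|_F\le C\beta. \tag{9}$$

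We first show that every solution converges. Let $i\le r$, and let $p<q$ be consecutive distinct eigenvalues of $R$ with $p\le b_{ii}\le q$. From $(R-pI)(R-qI)\succeq0$ we get

$$(b_{ii}-p)(q-b_{ii})\le\|Ru_i-b_{ii}u_i\|^2\le\beta^2 .$$

Hence $g(W)\le C\beta^2$, where $g$ is the distance to the finite set of sums $\sum_{i\le r}w_id_i$ with each $d_i$ an eigenvalue of $R$.

If $\beta$ ever vanishes, $Q$ is constant from then on. Otherwise $W$ is strictly increasing and bounded, and (9) yields

$$\int_0^\infty\|\dot Q\|_F\,d\tau\le C\int_{W(0)}^{W(\infty)}\frac{dw}{\sqrt{g(w)}}<\infty .$$

So $Q$ converges, and by (2) so does $\phi$. The limit is an equilibrium, at which $Ru_i=\lambda_iu_i$ for $i\le r$.

Next, $W=\sum_{k\le r}\sum_{i\le k}b_{ii}$. By Ky Fan's maximum principle, the $k$th inner sum is at most $\lambda_1^o+\cdots+\lambda_k^o$, with equality exactly when $u_1,\dots,u_k$ span the dominant $k$-dimensional eigenspace. Thus $W$ is maximal exactly when $u_i$ is a multiple of $u_i^o$ for each $i\le r$. By (9) and compactness, $U$ stays near these maximizers if it starts near them. By (2), $\mathcal D^\downarrow$ is then stable. Every equilibrium sufficiently near $\mathcal D^\downarrow$ belongs to it, so the stability is asymptotic.

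At an equilibrium outside $\mathcal D^\downarrow$, choose the completion $Q_*$ so that $Q_*^HRQ_*=\operatorname{diag}(d_1,\dots,d_N)$. Parametrize nearby $U$ by the first $r$ columns of $Q_*e^Z$, where $Z$ is skew-Hermitian and $z_{ij}=0$ for $i,j>r$. The linearized ODE contains the decoupled equations

$$\dot z_{ij}=\frac{d_j-d_i}{d_i}\,z_{ij},\qquad (i,j)\in J .$$

If $i\le r$ is the first index with $d_i\ne\lambda_i^o$, then $d_j=\lambda_i^o>d_i$ for some $j>i$. So the center-stable manifold theorem applies to the time-one map at this equilibrium.

Countably many of the resulting neighborhoods cover all such equilibria. A solution converging to one of these equilibria eventually stays in one of the neighborhoods, and so lies in the corresponding null set at some integer time. Preimages of null sets under local diffeomorphisms are null. Hence almost every solution converges to $\mathcal D^\downarrow$.

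Finally, if $r\ge2$, the compact set $\mathcal D^o\setminus\mathcal D^\downarrow$ is nonempty and lies at a distance $\eta>0$ from $\mathcal D^\downarrow$. Some solutions starting arbitrarily near it converge to $\mathcal D^\downarrow$. On the way they reach distance at least $\eta/2$ from $\mathcal D^o$, so $\mathcal D^o$ is not stable. □

The ingredients of this last proof are classical. The function $W$ is Brockett's [8], and the Lyapunov function in [1, Th. 6] is of the same type. The residual bound is Temple's inequality, the finite-length argument is Łojasiewicz's, and the treatment of unstable equilibria follows [9] and [10].
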